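# A sharp solvability threshold and parallel algorithms for systems of generalized mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a cyclic system of $d\ge2$ generalized mixed variational inequalities in a real Hilbert space $H$. It involves relaxed cocoercive Lipschitz operators of two variables and strongly monotone Lipschitz mappings. From their constants we form an explicit number $\Lambda$. If $\Lambda<1$, the system has exactly one solution, and a parallel resolvent algorithm converges to it linearly. If $\Lambda>1$ and $\dim H\ge 2d-1$, some system with the same constants has infinitely many solutions. If moreover $H$ is infinite-dimensional and one of the Lipschitz constants in the second variable is positive, another such system has no solution. For $d=2$, this replaces the contraction condition of Thakur, Khan and Kang by a condition that is best possible apart from the borderline case $\Lambda=1$. We also prove convergence of their algorithm under a weaker condition.

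**MSC:** 47J20; 47H05; 65K15; 90C33

**Keywords:** system of generalized mixed variational inequalities; resolvent operator; relaxed cocoercive mapping; sharp existence condition; parallel algorithm

## 1 Introduction and preliminaries

Since the work of Stampacchia [1], variational inequalities have served as models of equilibrium under constraints. Nonsmooth effects such as friction add a convex term to the inequality, and interacting states lead to systems. A system need not be monotone even when its operators are, so its solvability depends on the strength of the coupling. Our purpose is to find how strong the coupling may be.

Let $H$ be a real Hilbert space and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Fix $d\ge2$. The index $i$ runs over $1,\dots,d$ and is read modulo $d$. Given $T_i:H\times H\to H$, $g_i:H\to H$ and $\rho_i>0$, we seek $x^*=(x_1^*,\dots,x_d^*)\in H^d$ with

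$$
\big\langle \rho_iT_i(x_{i+1}^*,x_i^*)+g_i(x_i^*)-g_i(x_{i+1}^*),\,y-g_i(x_i^*)\big\rangle+\varphi(y)-\varphi\big(g_i(x_i^*)\big)\ge0 \tag{1.1}
$$

for all $y\in H$ and all $i$.

If $d=2$, then (1.1) is the system of Thakur, Khan and Kang [2].

If also $T_1=T_2$ and $g_1=g_2=I$, it is the system treated by He and Gu [3] and Petrot [4].

If $d=2$ and $\varphi$ is the indicator function of a closed convex set, it contains the systems of Verma [5], Chang *et al.* [6] and Yang *et al.* [7].

**Definition 1.1** Fix constants $\rho_i,t_i,\mu_i>0$, $\omega_i,\gamma_i\ge0$ and $0<\zeta_i\le\eta_i$, with $t_i-\omega_i\mu_i^2\le\mu_i$. The data $(\varphi,T_i,g_i)$ are *admissible* if, for all $x,x',y,y'\in H$:

1. $g_i$ is $\zeta_i$-strongly monotone and $\eta_i$-Lipschitz continuous;
2. $T_i(\cdot,y)$ is $\mu_i$-Lipschitz continuous and relaxed $(\omega_i,t_i)$-cocoercive, that is,
$$\langle T_i(x,y)-T_i(x',y),x-x'\rangle\ge-\omega_i\|T_i(x,y)-T_i(x',y)\|^2+t_i\|x-x'\|^2;$$
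3. $\|T_i(x,y)-T_i(x,y')\|\le\gamma_i\|y-y'\|$.

The inequalities $\zeta_i\le\eta_i$ and $t_i-\omega_i\mu_i^2\le\mu_i$ hold automatically if such mappings exist on a nonzero space.

For $d=2$, the proof of [2, Theorem 2.2] gives a solution and a convergent parallel iteration when

$$
\kappa+\max\{\sigma_2+\rho_1\gamma_1,\ \sigma_1+\rho_2\gamma_2\}<1, \tag{1.2}
$$

where

$$
\kappa=\sum_{i=1}^2\sqrt{1-2\zeta_i+\eta_i^2},\qquad \sigma_i=\sqrt{1-2\rho_i(t_i-\omega_i\mu_i^2)+\rho_i^2\mu_i^2}.
$$

We take (1.2) as the hypothesis of that theorem; Remark 4.4 explains why the printed hypothesis is insufficient. Condition (1.2) forces $g_1$ and $g_2$ to be close to the identity. Related and larger systems were later treated by Ke and Ma [8], Lee and Salahuddin [9], Kim [10] and Benhadid [11]. To our knowledge, only sufficient conditions have been obtained for systems of this kind.

Sharp conditions are known for some neighboring problems. Wachsmuth [12] obtained one for uniqueness in quasi-variational inequalities. Qu *et al.* [13] gave a gain-matrix criterion for a splitting method for compositions of monotone operators, which is exact, for nonpositive extrapolation, over classes described by gain bounds. For (1.1), gains alone do not give the answer, because angles matter (Example 3.5). Tracking gains and angles together is the idea behind the scaled relative graphs of Ryu *et al.* [14]. Chaffey *et al.* [15] used these graphs to give sufficient conditions for well-posedness of feedback systems.

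We show that the threshold for (1.1) is $\Lambda=1$, with $\Lambda$ as in Definition 1.4. Theorem 2.5 gives existence, uniqueness and linear convergence for $\Lambda<1$. Theorem 4.3 gives counterexamples for every set of constants with $\Lambda>1$: to uniqueness if $\dim H\ge2d-1$, and to existence if $\dim H=\infty$ and some $\gamma_i>0$. Hence, when some $\gamma_i>0$, any condition on the constants that guarantees existence in all Hilbert spaces must imply $\Lambda\le1$.

We begin with the standard properties of the resolvent.

**Lemma 1.2** ([16]) *The resolvent $J_\varphi=(I+\partial\varphi)^{-1}$ is single-valued and defined on $H$. One has $u=J_\varphi z$ if and only if $\langle u-z,y-u\rangle+\varphi(y)-\varphi(u)\ge0$ for all $y\in H$. Moreover,*
$$\|J_\varphi z-J_\varphi z'\|^2\le\langle J_\varphi z-J_\varphi z',z-z'\rangle .$$

Consequently the solutions of (1.1) are the zeros of $F=(F_1,\dots,F_d)$, where

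$$
F_i(x)=g_i(x_i)-J_\varphi\big(g_i(x_{i+1})-\rho_iT_i(x_{i+1},x_i)\big). \tag{1.3}
$$

Products of Hilbert spaces carry the Hilbert product norm, and $s_+=\max\{s,0\}$. Put

$$
m_i=\max\{t_i-\omega_i\mu_i^2,-\mu_i\},\qquad \beta_i=\arccos\frac{\zeta_i}{\eta_i},\qquad \chi_i=\arccos\frac{m_i}{\mu_i}.
$$

Admissibility gives $\langle T_i(x,y)-T_i(x',y),x-x'\rangle\ge m_i\|x-x'\|^2$; compare Saeidi [17]. We do not assume $m_i>0$. For $s\in[0,\pi]$, define

$$
h_i(s)=\eta_i\cos\big((s-\beta_i)_+\big)+\rho_i\mu_i\cos\big((\pi-s-\chi_i)_+\big). \tag{1.4}
$$

**Lemma 1.3** *Let $a\ne0$, $q$ and $u$ be vectors of a real Hilbert space with*
$$
\langle q,a\rangle\ge\zeta_i\|a\|^2,\quad\|q\|\le\eta_i\|a\|,\quad \langle u,a\rangle\ge m_i\|a\|^2,\quad\|u\|\le\mu_i\|a\|.
$$
*If a unit vector $e$ makes the angle $s$ with $a$, then $\langle q-\rho_iu,e\rangle\le h_i(s)\|a\|$.*

*Proof* We may assume $\|a\|=1$. Write $\langle q,a\rangle=\eta_i\cos\tau$ with $0\le\tau\le\beta_i$. The component of $q$ orthogonal to $a$ has norm at most $\eta_i\sin\tau$. Hence
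$$\langle q,e\rangle\le\eta_i\cos(s-\tau)\le\eta_i\cos\big((s-\beta_i)_+\big).$$
The vector $-e$ makes the angle $\pi-s$ with $a$, so the same argument gives $\langle u,-e\rangle\le\mu_i\cos((\pi-s-\chi_i)_+)$. The two estimates prove the lemma. □

**Definition 1.4** A *configuration* consists of unit vectors $e_1,\dots,e_d\in\mathbb R^d$ and numbers $s_i\in[0,\pi]$ with $|s_i-\theta_i|\le\beta_i$, where $\theta_i$ is the angle between $e_i$ and $e_{i+1}$. Put
$$r_i=\frac{\zeta_i}{\cos(s_i-\theta_i)}\in[\zeta_i,\eta_i].$$
Let $M$ be the $d\times d$ matrix with
$$
M_{ii}=\frac{\rho_i\gamma_i}{r_i},\qquad M_{i,i+1}=\frac{h_i(s_i)_+}{r_i},
$$
and all other entries zero. We define $\Lambda$ to be the maximum of the spectral radius $\operatorname{spr}(M)$ over the compact set of configurations.

**Lemma 1.5** *Let $M$ be a nonnegative matrix whose nonzero entries are among the $M_{ii}$ and $M_{i,i+1}$. Then $\operatorname{spr}(M)<1$ if and only if all $M_{ii}<1$ and $\prod_iM_{i,i+1}<\prod_i(1-M_{ii})$. If all $M_{i,i+1}$ are positive, then $\operatorname{spr}(M)$ has a positive eigenvector. Otherwise $\operatorname{spr}(M)=\max_iM_{ii}$.*

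*Proof* The characteristic polynomial is $\prod_i(\lambda-M_{ii})-\prod_iM_{i,i+1}$. It is nonpositive at $\max_iM_{ii}$ and strictly increasing to the right of that point. By the Perron–Frobenius theorem, $\operatorname{spr}(M)$ is its largest real root, and this root has a positive eigenvector if $M$ is irreducible. □

Thus $\Lambda<1$ if and only if $\rho_i\gamma_i<\zeta_i$ for all $i$ and

$$
\prod_{i=1}^d h_i(s_i)_+<\prod_{i=1}^d\Big(\frac{\zeta_i}{\cos(s_i-\theta_i)}-\rho_i\gamma_i\Big) \tag{1.5}
$$

for every configuration. For $d=2$, the angle $\theta_1=\theta_2$ is arbitrary in $[0,\pi]$, so (1.5) is an elementary inequality in three angles. Multiplying $\zeta_i,\eta_i,\rho_i$ by a common positive factor leaves $\Lambda$ unchanged. In particular, $g_i$ need not be close to the identity.

Parallel methods for variational inequalities are discussed in [18], and were applied to systems in [2, 7]. In each step of the algorithms below, the $d$ resolvents can likewise be evaluated simultaneously.

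## 2 Existence and convergence

In this section we treat the arguments of the resolvents as additional unknowns, as in Robinson's normal map [19]. We show that, when $\Lambda<1$, multiplication by a constant matrix makes the resulting equation strongly monotone.

For $w=(x,z)\in H^d\times H^d$, put

$$
R(w)=\Big(\big(g_i(x_i)-J_\varphi z_i\big)_{i=1}^d,\ \big(z_i-g_i(x_{i+1})+\rho_iT_i(x_{i+1},x_i)\big)_{i=1}^d\Big).
$$

If $z_i=g_i(x_{i+1})-\rho_iT_i(x_{i+1},x_i)$ for all $i$, then $R(x,z)=(F(x),0)$. So the zeros of $R$ correspond bijectively to the solutions of (1.1).

**Definition 2.1** An *increment* is a family of $7d$ vectors $a_i,c_i,p_i,q_i,u_i,v_i,k_i$ in some real Hilbert space such that

$$
\begin{aligned}
&\langle p_i,a_i\rangle\ge\zeta_i\|a_i\|^2, &&\|p_i\|^2\le\eta_i^2\|a_i\|^2,\\
&\langle q_i,a_{i+1}\rangle\ge\zeta_i\|a_{i+1}\|^2, &&\|q_i\|^2\le\eta_i^2\|a_{i+1}\|^2,\\
&\langle u_i,a_{i+1}\rangle\ge m_i\|a_{i+1}\|^2, &&\|u_i\|^2\le\mu_i^2\|a_{i+1}\|^2,\\
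&\langle k_i,c_i\rangle\ge\|k_i\|^2, &&\|v_i\|^2\le\gamma_i^2\|a_i\|^2 .
\end{aligned}\tag{2.1}
$$

Its *input* and *output* are the $2d$-tuples
$$
X=\big((a_i),(c_i)\big),\qquad Y=\big((p_i-k_i),\,(c_i-q_i+\rho_iu_i+\rho_iv_i)\big).
$$

For admissible data, two points $w=(x,z)$ and $w'=(x',z')$ define an increment with $X=w-w'$ and $Y=R(w)-R(w')$. Namely, take

$$
\begin{gathered}
p_i=g_i(x_i)-g_i(x_i'),\qquad q_i=g_i(x_{i+1})-g_i(x_{i+1}'),\qquad k_i=J_\varphi z_i-J_\varphi z_i',\\
u_i=T_i(x_{i+1},x_i)-T_i(x_{i+1}',x_i),\qquad v_i=T_i(x_{i+1}',x_i)-T_i(x_{i+1}',x_i').
\end{gathered}\tag{2.2}
$$

By the triangle inequality, every increment satisfies

$$
\|Y\|\le L\|X\|,\qquad L=2+2\max_i\eta_i+\max_i\rho_i\mu_i+\max_i\rho_i\gamma_i. \tag{2.3}
$$

Let $\mathcal S$ be the set of $2d\times2d$ matrices $(\langle X_j,Y_{j'}\rangle)_{j,j'}$ arising from increments with $\|X\|=1$. As in performance estimation [20], we describe increments by their Gram matrices. Conditions (2.1) and $\|X\|^2=1$ are linear in the Gram matrix and bound its diagonal. They therefore define a compact convex set of positive semidefinite matrices of order $7d$. This set is nonempty, since we may take $\|c_1\|=1$ and all other vectors zero. Its linear image $\mathcal S$ is also nonempty, compact and convex.

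Let $Q$ be the element of $\mathcal S$ of least Frobenius norm, and put $\delta=\|Q\|_F$. The matrix $Q$ acts on $H^{2d}$ by $(QY)_j=\sum_{j'}Q_{jj'}Y_{j'}$, with operator norm at most $\delta$.

**Algorithm 2.2** Starting from any $w^0=(x^0,z^0)\in H^{2d}$, set

$$
w^{n+1}=w^n-L^{-2}\,Q\,R(w^n). \tag{2.4}
$$

Two lemmas prepare the convergence theorem.

**Lemma 2.3** *If $\Lambda<1$, then every increment with $Y=0$ has $X=0$.*

*Proof* We have $k_i=p_i$ and $c_i=q_i-\rho_iu_i-\rho_iv_i$. Hence (2.1) gives

$$
\|p_i\|^2\le\langle p_i,q_i-\rho_iu_i\rangle+\rho_i\gamma_i\|p_i\|\|a_i\|. \tag{2.5}
$$

If $a_{i+1}=0$, then $q_i=u_i=0$, and so $\zeta_i\|a_i\|\le\|p_i\|\le\rho_i\gamma_i\|a_i\|$. Since $\rho_i\gamma_i<\zeta_i$, this gives $a_i=0$. Thus either all the $a_i$ vanish or none does. In the first case all $c_i$ vanish too, and $X=0$.

Suppose that no $a_i$ vanishes. Then no $p_i$ vanishes. Put
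$$\theta_i=\angle(a_i,a_{i+1}),\qquad s_i=\angle(p_i,a_{i+1}),\qquad \tau_i=\angle(p_i,a_i).$$
The first line of (2.1) gives $\tau_i\le\beta_i$ and $\|p_i\|\cos\tau_i\ge\zeta_i\|a_i\|$. The triangle inequality for angles gives $|s_i-\theta_i|\le\tau_i$. The span of the $a_i$ embeds isometrically in $\mathbb R^d$, so the vectors $a_i/\|a_i\|$ and the numbers $s_i$ form a configuration, and $\|p_i\|\ge r_i\|a_i\|$.

Divide (2.5) by $\|p_i\|$ and apply Lemma 1.3 with $e=p_i/\|p_i\|$. We obtain
$$
0<(r_i-\rho_i\gamma_i)\|a_i\|\le h_i(s_i)\|a_{i+1}\|.
$$
The product of these $d$ inequalities contradicts (1.5). □

The next lemma plays the role of the projection lemma of robust control [21]. Its conclusion is a strong form of monotonicity of a pair of operators, a notion used in [22].

**Lemma 2.4** *If $\Lambda<1$, then $\delta>0$, and every increment satisfies*
$$
\langle X,QY\rangle\ge\delta^2\|X\|^2. \tag{2.6}
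$$

*Proof* Suppose that $0\in\mathcal S$. Then some increment with $\|X\|=1$ has every $Y_{j'}$ orthogonal to every $X_j$. Let $\Pi$ be the orthogonal projection onto the span of all the $a_i$ and $c_i$, and apply $\Pi$ to the $7d$ vectors. It fixes the $a_i$ and $c_i$, preserves inner products with them, and increases no norm. Hence (2.1) still holds. The new increment has input $X$ and output $(\Pi Y_j)_j=0$, contrary to Lemma 2.3. Thus $\delta>0$.

Since $Q$ is the projection of $0$ onto $\mathcal S$, we have $\langle Q,\Gamma\rangle_F\ge\delta^2$ for all $\Gamma\in\mathcal S$. This is (2.6) for $\|X\|=1$, and the general case follows by homogeneity. □

**Theorem 2.5** *Let the data be admissible and suppose that $\Lambda<1$. Then (1.1) has exactly one solution $x^*$. If $w^*=(x^*,z^*)$ is the corresponding zero of $R$, the iterates of Algorithm 2.2 satisfy*
$$
\|w^n-w^*\|\le\Big(1-\frac{\delta^2}{L^2}\Big)^{n/2}\|w^0-w^*\|.
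$$
*Moreover,*
$$
\|x-x^*\|\le\delta^{-1}\|F(x)\|\qquad\text{for all }x\in H^d. \tag{2.7}
$$
*The numbers $\delta$ and $L$ depend only on the constants in Definition 1.1.*

*Proof* Let $X=w-w'$ and $Y=R(w)-R(w')$. By (2.3) and (2.6),
$$
\begin{aligned}
\|X-L^{-2}QY\|^2&=\|X\|^2-2L^{-2}\langle X,QY\rangle+L^{-4}\|QY\|^2\\
&\le\big(1-\delta^2L^{-2}\big)\|X\|^2 .
\end{aligned}
$$
So $I-L^{-2}QR$ is a contraction.

We next check that $Q$ is invertible. For any $b\in H^{2d}$, the map $w\mapsto w-L^{-2}(QR(w)-b)$ is also a contraction, and its fixed point satisfies $QR(w)=b$. Thus $Q$ maps $H^{2d}$ onto itself. Leaving aside the trivial case $H=\{0\}$, the square matrix $Q$ is therefore invertible.

It follows that the fixed points of (2.4) are exactly the zeros of $R$. Banach's theorem now gives existence, uniqueness and the stated rate.

Finally, (2.6) yields $\delta^2\|X\|^2\le\delta\|X\|\|Y\|$. Take $w'=w^*$ and $w=(x,z)$, with $z$ chosen so that $R(w)=(F(x),0)$. This gives (2.7). □

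If $g_i=I$, we may take $\zeta_i=\eta_i=1$. Then $\beta_i=0$, and for two inequalities only one angle remains.

**Corollary 2.6** *Let $d=2$ and let the data be admissible with $g_i=I$, $\zeta_i=\eta_i=1$ and $\rho_i\gamma_i<1$. The conclusions of Theorem 2.5 hold if*
$$
\max_{0\le\theta\le\pi}h_1(\theta)_+\,h_2(\theta)_+<(1-\rho_1\gamma_1)(1-\rho_2\gamma_2).
$$

Operators $T_i$ of one variable are covered by taking $\gamma_i=0$.

**Remark 2.7** The matrix $Q$ is found once, from a convex program in a semidefinite matrix of order $7d$ that does not depend on $H$. Each step of (2.4) then uses $d$ independent resolvent evaluations, and no $g_i$ is inverted.

## 3 Relaxed algorithm and approximation solvability

We now consider the iteration without auxiliary variables.

**Algorithm 3.1** Fix $\alpha\in(0,1]$. Starting from any $x^0\in H^d$, set
$$
x_i^{n+1}=x_i^n-\alpha g_i(x_i^n)+\alpha J_\varphi\big(g_i(x_{i+1}^n)-\rho_iT_i(x_{i+1}^n,x_i^n)\big).
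$$

For $d=2$ and $\alpha=1$, this is Algorithm 2.1 of [2]. Put
$$
\psi_i(\alpha)=\sqrt{1-2\alpha\zeta_i+\alpha^2\eta_i^2},\qquad
N_i=\sqrt{\eta_i^2+\rho_i^2\mu_i^2-2\rho_i\eta_i\mu_i\cos\big(\min\{\beta_i+\chi_i,\pi\}\big)}.
$$
Consider the set of complex numbers
$$
Z_i=\{\eta_i\mathrm e^{\mathrm i\tau}-\rho_i\mu_i\mathrm e^{\mathrm i\tau'}:\ |\tau|\le\beta_i,\ |\tau'|\le\chi_i\}.
$$
Its largest modulus is $N_i$, and $h_i(s)=\max_{z\in Z_i}\operatorname{Re}(\mathrm e^{-\mathrm is}z)$. Since $Z_i$ is invariant under conjugation,

$$
\max_{0\le s\le\pi}h_i(s)=N_i. \tag{3.1}
$$

**Theorem 3.2** *Let the data be admissible. Suppose that $\psi_i(\alpha)+\alpha\rho_i\gamma_i<1$ for all $i$ and*
$$
\alpha^d\prod_iN_i<\prod_i\big(1-\psi_i(\alpha)-\alpha\rho_i\gamma_i\big). \tag{3.2}
$$
*Then (1.1) has exactly one solution, and Algorithm 3.1 converges to it linearly. These hypotheses hold for all sufficiently small $\alpha>0$ if*
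$$
\rho_i\gamma_i<\zeta_i\ \text{ for all } i,\qquad \prod_iN_i<\prod_i(\zeta_i-\rho_i\gamma_i). \tag{3.3}
$$

*Proof* The algorithm iterates $\Phi=I-\alpha F$. Let $a_i=x_i-x_i'$ and use the notation (2.2). Expanding the square gives $\|a_i-\alpha p_i\|\le\psi_i(\alpha)\|a_i\|$. Lemma 1.3 and (3.1) give $\|q_i-\rho_iu_i\|\le N_i\|a_{i+1}\|$. Since $J_\varphi$ is nonexpansive,
$$
\|\Phi_i(x)-\Phi_i(x')\|\le\big(\psi_i(\alpha)+\alpha\rho_i\gamma_i\big)\|a_i\|+\alpha N_i\|a_{i+1}\|.
$$

Let $\bar M$ be the matrix of these coefficients. By Lemma 1.5, we can choose $\lambda$ with $\operatorname{spr}(\bar M)<\lambda<1$. The vector $l=\sum_{n\ge0}\lambda^{-n}\bar M^n(1,\dots,1)^{\mathsf T}$ is positive and satisfies $\bar Ml\le\lambda l$. Hence $\Phi$ is a $\lambda$-contraction for the norm $\max_i\|x_i\|/l_i$, which proves the first assertion. The second follows from $(1-\psi_i(\alpha))/\alpha\to\zeta_i$ as $\alpha\to0$. □

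**Remark 3.3** Write an element of $Z_i$ as $(\eta_i\mathrm e^{\mathrm i\tau}-1)+(1-\rho_i\mu_i\mathrm e^{\mathrm i\tau'})$. This shows that $N_i\le\psi_i(1)+\sigma_i$. For $d=2$ and $\alpha=1$, condition (1.2) therefore makes both column sums of $\bar M$ less than one. So Theorem 3.2 contains the theorem of [2] under (1.2), and Example 4.6 shows that it is strictly stronger.

Since $\psi_i(\alpha)\ge1-\alpha\zeta_i$, the hypotheses of Theorem 3.2 imply (3.3). By (3.1), condition (3.3) implies $\Lambda<1$.

When the constants do not depend on $i$, we drop the index. The mappings themselves may still depend on $i$.

**Corollary 3.4** *Let $d$ be even, let the constants be independent of $i$, and let the data be admissible. Then:*

(i) *$\Lambda=(N+\rho\gamma)/\zeta$.*

(ii) *If $\Lambda<1$, Algorithm 3.1 converges linearly to the solution whenever*
$$\alpha<\alpha^*:=\frac{2\zeta(1-\Lambda)}{\eta^2-\zeta^2\Lambda^2}.$$

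(iii) *Some $\rho>0$ gives $\Lambda<1$ if and only if $\gamma<\mu$ and*
$$
2\arccos\frac\zeta\eta+\arccos\frac m\mu<\arccos\frac\gamma\mu .
$$

*Proof* (i) Every row sum of $M$ is at most $(N+\rho\gamma)/\zeta$. Let $s$ maximize $h$. Let the $e_i$ alternate between two vectors at angle $s$, and take all $s_i=s$. Then every row sum equals this bound.

(ii) The hypotheses of Theorem 3.2 reduce to $\psi(\alpha)<1-\alpha\zeta\Lambda$. We have
$$
\psi(\alpha)^2-(1-\alpha\zeta\Lambda)^2=\alpha(\eta^2-\zeta^2\Lambda^2)(\alpha-\alpha^*). \tag{3.4}
$$
Also $\alpha^*\zeta\Lambda\le2\Lambda/(1+\Lambda)<1$. These two facts give the claim.

(iii) Put $\tau=\min\{\beta+\chi,\pi\}$. The function $\rho\mapsto N+\rho\gamma=|\eta\mathrm e^{\mathrm i\tau}-\rho\mu|+\rho\gamma$ is convex. At $0$ it has value $\eta\ge\zeta$ and derivative $\gamma-\mu\cos\tau$. It can therefore fall below $\zeta$ for $\rho>0$ only if $\gamma<\mu$ and $\tau<\tau_0:=\arccos(\gamma/\mu)$. In that case
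$$
N+\rho\gamma\ge\operatorname{Re}\big[\mathrm e^{-\mathrm i\tau_0}(\eta\mathrm e^{\mathrm i\tau}-\rho\mu)\big]+\rho\gamma=\eta\cos(\tau_0-\tau),
$$
with equality at $\rho\mu=\eta\sin(\tau_0-\tau)/\sin\tau_0$. This minimum is less than $\zeta=\eta\cos\beta$ exactly when $\tau_0-\tau>\beta$. □

For unequal constants, Theorem 2.5 can apply far beyond (3.3).

**Example 3.5** Let $d=2$, $\zeta_i=\eta_i=1$, $m_i=\mu_i$ and $\rho_1\mu_1>1>\rho_2\mu_2$. Then $h_i(\theta)=(1-\rho_i\mu_i)\cos\theta$, so $h_1(\theta)$ and $h_2(\theta)$ are never both positive. Hence $\Lambda=\max_i\rho_i\gamma_i$, although $N_1N_2=(\rho_1\mu_1-1)(1-\rho_2\mu_2)$ can be arbitrarily large.

## 4 Sharpness of the conditions

We now turn configurations into admissible data. Two features of (1.1) need care: $g_i$ is evaluated at both $x_i$ and $x_{i+1}$, and all the inequalities share one function $\varphi$.

We call $\tilde\zeta_i,\tilde\eta_i$ *tightened constants* if $\zeta_i<\tilde\zeta_i<\tilde\eta_i<\eta_i$ when $\zeta_i<\eta_i$, and $\tilde\zeta_i=\tilde\eta_i=\zeta_i$ otherwise. The first lemma uses a standard logarithmic cutoff.

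**Lemma 4.1** *Let $A,B$ be linear operators on $H$ that are $\tilde\zeta_i$-strongly monotone and $\tilde\eta_i$-Lipschitz, and let $D>0$. There is $D'>D$ such that, for all $\bar x,b\in H$, some $\zeta_i$-strongly monotone and $\eta_i$-Lipschitz mapping $g$ satisfies*
$$
g(y)=\begin{cases}b+A(y-\bar x),&\|y-\bar x\|\le D,\\ b+B(y-\bar x),&\|y-\bar x\|\ge D'.\end{cases}
$$

*Proof* If $\zeta_i=\eta_i$, then $A=B=\zeta_iI$ and there is nothing to prove. Otherwise, translate so that $\bar x=b=0$. Take a $C^1$ function $\vartheta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\vartheta_0'|\le2$. Put $\vartheta(s)=\vartheta_0(\varepsilon\log(s/D))$, $\vartheta(0)=1$, and
$$g(y)=By+\vartheta(\|y\|)(A-B)y.$$

The mapping $g$ is $C^1$. Its derivative is the convex combination $\vartheta A+(1-\vartheta)B$ plus an operator of norm at most $\|y\|\,|\vartheta'(\|y\|)|\,\|A-B\|\le4\varepsilon\eta_i$. Choose $\varepsilon>0$ with $4\varepsilon\eta_i\le\min\{\tilde\zeta_i-\zeta_i,\eta_i-\tilde\eta_i\}$. Integration along segments gives the two required bounds, and we may take $D'=D\exp(1/\varepsilon)$. □

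Let $E$ be a real Hilbert space. Suppose that $H$ contains $V=\mathbb R^d\otimes E$ as a closed subspace, and that $V^\perp$ contains distinct unit vectors $b_1,\dots,b_d$. This can be arranged with $E=\mathbb R$ if $\dim H\ge2d-1$, and with $E=\ell^2$ if $\dim H=\infty$. We write $P_C$ for the metric projection onto $C$.

**Lemma 4.2** *Fix tightened constants and a configuration for them. Let $r_i$ and $\tilde h_i=h_i(s_i)$ be computed with the tightened constants. Let $\lambda\ge1$, let $\Omega_i\subset E$ be closed balls centered at $0$, possibly of radius zero, and let $f_i:E\to E$ be $\rho_i\gamma_i$-Lipschitz.*

*Then there are data, admissible for the original constants, and points $\bar x_i\in H$ with the following properties. The domain of $\varphi$ is bounded. Every solution of (1.1) has the form*
$$x(\xi)=(\bar x_i+e_i\otimes\xi_i)_{i=1}^d,\qquad \xi_i\in\Omega_i .$$
*For every such $\xi$,*
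$$
\|F_i(x(\xi))\|=r_i\Big\|\xi_i-P_{\Omega_i}\Big(\frac{\tilde h_i\xi_{i+1}+f_i(\xi_i)}{\lambda r_i}\Big)\Big\|. \tag{4.1}
$$

*Proof* *Step 1: linear parts.* Choose a plane in $\mathbb R^d$ containing $e_i$ and $e_{i+1}$. Let $U_i(s)$ rotate this plane through $s$ and fix its orthogonal complement, with the orientation chosen so that $U_i(\theta_i)e_{i+1}=e_i$. Put $\hat e_i=U_i(s_i)e_{i+1}$.

Let $U_i(s)$ act on $V$ as $U_i(s)\otimes I$ and on $V^\perp$ as the identity. It is then an isometry of $H$ with $\langle U_i(s)y,y\rangle\ge\cos s\,\|y\|^2$. With $\tilde\beta_i=\arccos(\tilde\zeta_i/\tilde\eta_i)$, define
$$
A_i=r_iU_i(s_i-\theta_i),\quad B_i=\tilde\eta_iU_i\big(\min\{s_i,\tilde\beta_i\}\big),\quad C_i=\mu_iU_i\big(-\min\{\pi-s_i,\chi_i\}\big).
$$

Both $A_i$ and $B_i$ satisfy the hypotheses of Lemma 4.1. Moreover, $\|C_iy\|=\mu_i\|y\|$ and
$$\langle C_iy,y\rangle\ge m_i\|y\|^2\ge t_i\|y\|^2-\omega_i\|C_iy\|^2. \tag{4.2}$$

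Let $\pi_i,\hat\pi_i:H\to E$ be the adjoints of the isometries $\xi\mapsto e_i\otimes\xi$ and $\xi\mapsto\hat e_i\otimes\xi$. Comparing angles in the chosen plane and using (1.4), we find
$$
A_i(e_i\otimes\xi)=r_i\hat e_i\otimes\xi,\qquad \hat\pi_i(B_i-\rho_iC_i)(e_{i+1}\otimes\xi)=\tilde h_i\xi\qquad(\xi\in E). \tag{4.3}
$$

*Step 2: the data.* Put $K_i=b_i+r_i\hat e_i\otimes\Omega_i$, and let $K$ be the convex hull of $\bigcup_iK_i$. Each $K_i$ is convex and weakly compact, so $K$ is weakly compact. Define $\varphi(y)=\frac{\lambda-1}2\|y\|^2$ on $K$ and $\varphi=+\infty$ elsewhere. Then $J_\varphi z=P_K(z/\lambda)$.

Let $D=\operatorname{diam}K/\min_i\zeta_i$. Let $D'$ be the largest of the radii that Lemma 4.1 gives for the pairs $(A_i,B_i)$. Choose points $\bar x_i$ at mutual distances at least $D+D'$, and let $g_i$ be the mapping of that lemma for $A_i,B_i,\bar x_i,b_i$. For a number $S>0$ to be fixed below, set
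$$
T_i(y,y')=C_i(y-\bar x_{i+1})+\frac1{\rho_i}\Big[g_i(\bar x_{i+1})-\lambda Sb_i-\hat e_i\otimes f_i\big(\pi_i(y'-\bar x_i)\big)\Big].
$$
By (4.2) and the Lipschitz bound on $f_i$, these data are admissible.

*Step 3: the resolvents.* Let $\mathcal B=\{x:\|x_i-\bar x_i\|\le D\text{ for all }i\}$. For $x\in\mathcal B$,
$$g_i(x_{i+1})-\rho_iT_i(x_{i+1},x_i)=\lambda(Sb_i+y_i),$$
where
$$
y_i=\lambda^{-1}\Big[(B_i-\rho_iC_i)(x_{i+1}-\bar x_{i+1})+\hat e_i\otimes f_i\big(\pi_i(x_i-\bar x_i)\big)\Big].
$$
The vectors $y_i$ are bounded on $\mathcal B$, independently of $S$. Put $p=P_{K_i}y_i$. For $y\in K_j$,
$$
\langle Sb_i+y_i-p,\,y-p\rangle=S(\langle b_i,b_j\rangle-1)+\langle y_i-p,\,y-p\rangle .
$$
This is nonpositive if $j=i$. If $j\ne i$, then $\langle b_i,b_j\rangle<1$, so it is nonpositive for all large $S$, uniformly in $x\in\mathcal B$ and $y\in K_j$. Fix such an $S$. Then $P_K(Sb_i+y_i)=p$, and hence
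$$
F_i(x)=A_i(x_i-\bar x_i)-r_i\hat e_i\otimes P_{\Omega_i}(\hat\pi_iy_i/r_i),\qquad x\in\mathcal B. \tag{4.4}
$$

*Step 4: conclusion.* If $x$ solves (1.1), then $g_i(x_i)\in K$. Also $g_i(\bar x_i)=b_i\in K$, so strong monotonicity gives $x\in\mathcal B$. By (4.3), (4.4) and the injectivity of $A_i$, the point $x$ has the form $x(\xi)$.

Finally, every $x(\xi)$ lies in $\mathcal B$, because $r_i\|\xi_i\|\le\operatorname{diam}K$. Substituting (4.3) into (4.4) gives (4.1). □

**Theorem 4.3** *Fix constants as in Definition 1.1, and let $\dim H\ge2d-1$.*

(i) *If $\Lambda>1$, there are admissible data for which the solution set of (1.1) contains a nontrivial segment.*

(ii) *If $\Lambda\ge1$, there is no constant $C$ such that $\|x-x^*\|\le C\|F(x)\|$ for all admissible data, all solutions $x^*$ and all $x\in H^d$.*

(iii) *If $\Lambda>1$, $\dim H=\infty$ and some $\gamma_i>0$, there are admissible data for which (1.1) has no solution, although the domain of $\varphi$ is bounded.*

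*Proof* Let $\Lambda_0<\Lambda$, and take a configuration at which $\Lambda$ is attained. Tighten the constants, and replace $s_i$ by $\theta_i+(\tilde\beta_i/\beta_i)(s_i-\theta_i)$ whenever $\beta_i>0$. This gives a configuration for the tightened constants. By continuity, its matrix has spectral radius greater than $\Lambda_0$ if the tightening is slight.

For $\tau\in(0,1]$, multiply the diagonal of this matrix by $\tau$, and let $\lambda_\tau$ be the resulting spectral radius. There is a nonzero vector $l\ge0$ such that
$$
\tilde h_il_{i+1}+\tau\rho_i\gamma_il_i=\lambda_\tau r_il_i\qquad\text{whenever }l_i>0. \tag{4.5}
$$
Indeed, if all $\tilde h_i>0$, take the positive eigenvector of Lemma 1.5. Otherwise $\lambda_\tau$ is a diagonal entry, and we take the corresponding coordinate vector. In each application of Lemma 4.2 below, $\Omega_i$ has radius $l_i$.

*Proof of* (i) *and* (ii). Take $E=\mathbb R$, $\tau=1$, $\lambda=\max\{1,\lambda_1\}$ and $f_i(\xi)=\rho_i\gamma_i\xi$. By (4.1) and (4.5),
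$$
\|F_i(x(sl))\|=r_i(1-\lambda_1/\lambda)\,|s|\,l_i,\qquad -1\le s\le1.
$$
If $\Lambda>1$, choose $\Lambda_0=1$. Then $\lambda=\lambda_1$, so every $x(sl)$ is a solution. This proves (i).

If $\Lambda\ge1$, choose any $\Lambda_0<1$. The point $x(0)$ is a solution, and
$$\|F(x(l))\|\le(1-\Lambda_0)\big(\max_i\eta_i\big)\|x(l)-x(0)\|.$$
Letting $\Lambda_0$ tend to $1$ proves (ii).

*Proof of* (iii). Take $E=\ell^2$ and $\Lambda_0=1$. Choose $\tau<1$ so close to $1$ that $\lambda:=\lambda_\tau>1$. For either choice of $l$ above, some index has both $l_i>0$ and $\gamma_i>0$. After a cyclic relabeling and a rescaling of $l$, we may assume $\gamma_1>0$ and $l_1=1$.

We use a variant of Kakutani's map [23],
$$\Psi(y)=(1-\|y\|,y_1,y_2,\dots),\qquad y\in\ell^2 .$$
It is $\sqrt2$-Lipschitz and maps the unit ball $\Omega_1$ into itself. It has no fixed point: all coordinates of a fixed point would be equal, hence zero, whereas $\Psi(0)\ne0$.

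Choose $\varepsilon>0$ with $3\varepsilon\le(1-\tau)\rho_1\gamma_1$ and $\varepsilon\le\lambda r_1$. Put
$$
f_1(y)=\tau\rho_1\gamma_1y+\varepsilon(\Psi(y)-y),\qquad f_i(y)=\tau\rho_i\gamma_iy\quad(i\ne1).
$$
Each $f_i$ is $\rho_i\gamma_i$-Lipschitz, so Lemma 4.2 applies.

Suppose that the resulting system has a solution $x(\xi)$. We claim that $\xi_i=l_i\xi_1$ for all $i$. If $l$ is a coordinate vector, this holds because $\Omega_i=\{0\}$ for $i\ne1$. Otherwise all $\tilde h_i$ and $l_i$ are positive, and (4.5) gives $\tau\rho_i\gamma_i<\lambda r_i$. For $i\neq1$, the vanishing of (4.1) then says that $\xi_i$ is the fixed point of a contraction determined by $\xi_{i+1}$. If $\xi_{i+1}=l_{i+1}\xi_1$, this fixed point is $l_i\xi_1$, by (4.5). Taking $i=d,d-1,\dots,2$ in turn proves the claim.

The equation for $i=1$ now reads
$$
\xi_1=P_{\Omega_1}\Big(\xi_1+\frac{\varepsilon}{\lambda r_1}\big(\Psi(\xi_1)-\xi_1\big)\Big).
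$$
The argument of the projection is a convex combination of points of $\Omega_1$. Hence $\Psi(\xi_1)=\xi_1$, a contradiction. □

By Theorems 2.5 and 4.3(ii), when $\dim H\ge2d-1$, the condition $\Lambda<1$ is necessary and sufficient for unique solvability with an error bound uniform over the admissible data.

**Remark 4.4** Let $\rho_1=\rho_2$ and $\mu_i>\gamma_i$. The inequalities printed in [2, Theorem 2.2] then amount to $\kappa<1$ and $\sigma_i<|1-\kappa-\rho_i\gamma_i|$ for $i=1,2$. They pair $\sigma_i$ with $\gamma_i$, whereas the proof requires the crossed pairing in (1.2).

The difference matters. Take $\rho_1=\rho_2=1$ and
$$
\zeta_1=\eta_1=0.5,\quad m_1=\mu_1=1,\quad\gamma_1=0.4;\qquad \zeta_2=\eta_2=1,\quad m_2=\mu_2=1.3,\quad\gamma_2=0.1 .
$$
Then $\kappa=0.5$, $\sigma_1=0$ and $\sigma_2=0.3$, so the printed inequalities hold. At $\theta_i=s_i=\pi$, however, the left side of (1.5) is $0.15$ and the right side is $0.09$. Thus $\Lambda>1$, and Theorem 4.3(iii) gives a system with these constants and no solution.

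On an explicit range of constants, the step bound in Corollary 3.4(ii) is also sharp.

**Theorem 4.5** *Let $d=2$ and $\dim H\ge4$. Let the constants be independent of $i$, with $\zeta<\eta$ and $\Lambda<1$. Suppose that $\alpha^*<\alpha\le1$ and*
$$
\psi(\alpha)\,|\zeta-\rho m|<N\,|1-\alpha\zeta|. \tag{4.6}
$$
*Then Algorithm 3.1 fails to converge for some admissible data and some starting point.*

*Proof* Identify a four-dimensional subspace of $H$ with $\mathbb C^2$. Unitary operators on $\mathbb C^2$, including multiplication by unimodular scalars, are extended by the identity on its orthogonal complement. Write $\psi=\psi(\alpha)$.

If $\psi\ge1$, take $g_i=\eta\mathrm e^{\mathrm i\beta}$ and $T_i(y,y')=\mu y$, and let $\varphi$ be the indicator function of $\{0\}$. On $\mathbb C^2$, each step multiplies by $1-\alpha\eta\mathrm e^{\mathrm i\beta}$. This number is nonreal and has modulus $\psi$, so nonzero orbits in $\mathbb C^2$ do not converge.

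Now let $\psi<1$. By (3.4), $\psi+\alpha(N+\rho\gamma)>1$. Since $N<\eta$, we also have $\beta+\chi<\pi/2$. These strict inequalities and (4.6) survive a slight tightening. For the rest of the proof, $\zeta,\eta,\beta,\psi,N$ denote the tightened values. Write
$$
1-\alpha\eta\mathrm e^{\mathrm i\beta}=\psi z,\qquad \eta\mathrm e^{\mathrm i\beta}-\rho\mu\mathrm e^{-\mathrm i\chi}=N\mathrm e^{\mathrm i\nu},
$$
where $|z|=1$, $z\notin\mathbb R$ and $0<\nu<\pi$.

Condition (4.6) says that $|\cos\nu|<|\operatorname{Re}z|$. We can therefore choose unit vectors $a_1,a_2\in\mathbb C^2$ whose Hermitian product is the real number $\cos\nu/\operatorname{Re}z$. Let $G_i\in SU(2)$ map $a_{i+1}$ to $za_i$. The real inner product $\langle G_ia_{i+1},a_{i+1}\rangle$ equals $\cos\nu$, and $G_i+G_i^*=(\operatorname{tr}G_i)I$. Hence $G_i=\exp(\nu S_i)$ with $S_i^*=-S_i$ and $S_i^2=-I$. Put
$$
A=\eta\mathrm e^{\mathrm i\beta},\qquad B_i=\eta\exp(\beta S_i),\qquad C_i=\mu\exp(-\chi S_i).
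$$
Then $B_i-\rho C_i=NG_i$ on $\mathbb C^2$.

Obtain $g_i$ from Lemma 4.1 with the operators $A,B_i$, with $D=1$ and $b=0$, and with centers satisfying $\|\bar x_1-\bar x_2\|\ge1+D'$. Let $\lambda=\alpha(N+\rho\gamma)/(1-\psi)>1$ and $\varphi=\frac{\lambda-1}2\|\cdot\|^2$, so that $J_\varphi=\lambda^{-1}I$. Set
$$
T_i(y,y')=C_i(y-\bar x_{i+1})+\rho^{-1}g_i(\bar x_{i+1})-\gamma z(y'-\bar x_i).
$$
These data are admissible for the original constants, as in (4.2). If $x_i^n=\bar x_i+z^na_i$ for $i=1,2$, then
$$
x_i^{n+1}-\bar x_i=\Big(\psi+\frac{\alpha(N+\rho\gamma)}\lambda\Big)z^{n+1}a_i=z^{n+1}a_i .
$$
Since $|z|=1$ and $z\ne1$, this orbit does not converge. □

**Example 4.6** Let $d=2$ and $\dim H=\infty$, with $\rho=1$, $\zeta=m=\mu=0.6$ and $\eta^2=0.45$. Then $\kappa=1$, so (1.2) fails for every $\gamma$. On the other hand, $\psi(1)=0.5$, $N=0.3$ and $\Lambda=(0.3+\gamma)/0.6$, and (4.6) holds for $\alpha=1$.

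- If $\gamma<0.2$, Algorithm 2.1 of [2] converges linearly for all admissible data.
- If $0.2<\gamma<0.3$, that algorithm can fail to converge. The solution still exists and is unique, and Algorithm 2.2 above converges to it linearly.
- If $\gamma>0.3$, there may be no solution, or infinitely many.

**Remark 4.7** Two questions remain open here. At $\Lambda=1$, we have shown that the uniform error bound fails, but we have not decided existence or uniqueness. Inside the region $\Lambda<1$, we have proved the convergence condition for Algorithm 3.1 sharp only under the assumptions of Theorem 4.5.
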